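# Tolerant Testing for Concise Representations at the Cost of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal C$ be a class of functions $\Omega^n\to X$ that is approximated to within $\epsilon/4$ by placing functions from a set $\mathcal G$ on $J$ of the $n$ variables. Put $\Lambda=\ln|\mathcal G|+J\ln(J|\Omega|/\epsilon)$. We show that $O(\Lambda/\epsilon)$ non-adaptive queries suffice to test $\mathcal C$, and that $O(\Lambda/\epsilon^2)$ non-adaptive queries suffice to estimate the distance from an arbitrary function to $\mathcal C$ within $\epsilon$.

This strengthens the main theorem of Diakonikolas et al. [9]. The query bound drops to roughly its square root, the growth condition on the approximating juntas disappears, and the test becomes fully tolerant. For $s$-term DNF formulas and size-$s$ decision trees, the non-adaptive testing bound falls from $\tilde O(s^4/\epsilon^2)$ to $\tilde O(s/\epsilon)$, and distance estimation takes $\tilde O(s/\epsilon^2)$ queries.

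The proof rests on a random substitution that reduces any function to $\mathrm{poly}(J|\Omega|/\epsilon)$ variables, makes no queries, and nearly preserves the distance to every permutation-invariant class of $J$-juntas. We also prove lower bounds for adaptive algorithms. The estimation bound is optimal up to a constant factor over a wide range of parameters, and up to logarithmic factors for algebraic circuits over $\mathbb F_2$.

## 1. Introduction

A function that we can evaluate but cannot inspect will seldom be exactly a small decision tree or a short formula. It may still agree with one on ninety percent of its inputs. How many evaluations are needed to find out how good the best concise description is? If we knew which few variables the description uses, we could draw a random sample and report the smallest error of any candidate on it. In this paper we show that essentially the same number of evaluations is enough when these variables are hidden among arbitrarily many others.

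We are given query access to $f:\Omega^n\to X$, and distances are measured under the uniform distribution. A *test* for a class $\mathcal C$ distinguishes members of $\mathcal C$ from functions that are $\epsilon$-far from it. A *tolerant test* [17] distinguishes distance at most $\alpha$ from distance more than $\alpha+\epsilon$. We want query bounds that do not depend on $n$.

**Previous work on testing function classes.** Goldreich, Goldwasser and Ron [13] observed that proper learning implies testing, but the cost of learning grows with $n$. Diakonikolas et al. [9] removed this dependence by combining learning with the junta test of Fischer et al. [10]. Their main theorem concerns classes that are $\tau$-approximated by $J$-juntas drawn from a set $\mathcal G$, and gives a test with

$$\tilde O\big(\epsilon^{-2}J^2\ln^2|\mathcal G|\,\ln|\Omega|\big)$$

queries. It needs $\tau$ to be below roughly the reciprocal of this bound, so it does not apply once $J$ grows like $1/\sqrt\tau$. They also sketch a non-adaptive version with the same complexity.

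Two lines of work have improved on this for Boolean functions. The first lowers the number of queries by using adaptivity. Chakraborty, García-Soriano and Matsliah [7] obtained $\tilde O(s/\epsilon^2)$ queries for most of the Boolean classes in [9]. Their general theorem still requires $\tau$ to be inverse polynomial in $J/\epsilon$. Bshouty [5] reached $\tilde O(s/\epsilon)$. He treats classes of exact juntas that are closed under projections, gives further arguments for classes such as DNF, and notes that the method extends to other domains. Bshouty and Haddad [6] recently obtained $O(1/\epsilon)$ queries for many such classes when $\epsilon$ is small enough in terms of the size parameter. None of these tests is fully tolerant.

The second line achieves tolerance at a much higher cost. Following work of Blais et al. [3], De, Mossel and Neeman [8] constructed oracles for the influential coordinates of an arbitrary Boolean function. They remark that these give tolerant tests for subclasses of juntas, for example with $\mathrm{poly}(J/\epsilon)$ queries for parities of size $J$. Their construction alone examines on the order of $J^{12}$ candidate oracles. The later versions in [14, 15] also have polynomial overhead.

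**Our results.** Our main result (Theorem 4) is one non-adaptive algorithm, for all finite $\Omega$ and $X$, that distinguishes distance at most $\alpha$ from distance more than $\alpha+\epsilon$ with

$$O\Big(\frac{\alpha+\epsilon}{\epsilon^2}\,\Lambda\Big)\ \text{ queries},\qquad \Lambda=\ln|\mathcal G|+J\ln\frac{J|\Omega|}{\epsilon}.$$

It needs only $\tau\le\epsilon/4$, however large $J$ is. It needs no closure under projections or negations. Table 1 lists some consequences.

| Class | Earlier non-adaptive test [9] | Earlier adaptive test | $\Lambda$ (this paper) |
|---|---|---|---|
| size-$s$ decision trees, branching programs | $\tilde O(s^4/\epsilon^2)$ | $\tilde O(s/\epsilon)$ [5] | $O(s\log\frac s\epsilon)$ |
| $s$-term DNF, size-$s$ formulas | $\tilde O(s^4/\epsilon^2)$ | $\tilde O(s/\epsilon)$ [5] | $O(s\log^2\frac s\epsilon)$ |
| size-$s$ Boolean circuits | $\tilde O(s^6/\epsilon^2)$ | $\tilde O(s^2/\epsilon)$ [5] | $O(s^2+s\log^2\frac s\epsilon)$ |
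| $s$-sparse polynomials over $\mathbb F_d$ | $\tilde O((sd)^4/\epsilon^2)$ | the same; near-linear in $s$ for $d=2$ [7] | $O(sd\log^2\frac{sd}\epsilon)$ |
| size-$s$ algebraic circuits, computation trees over $\mathbb F_d$ | $\tilde O(s^4\log^3 d/\epsilon^2)$ | the same | $O(s\log\frac{sd}\epsilon)$ |

*Table 1. Each class can be tested with $O(\Lambda/\epsilon)$ non-adaptive queries, and the distance to it can be estimated with $O(\Lambda/\epsilon^2)$. The middle columns give the explicit earlier bounds known to us for general $\epsilon$; see [6] for very small $\epsilon$.*

To our knowledge, no non-adaptive test and no distance estimator with cost near-linear in $\Lambda$ was known for these classes. For adaptive, non-tolerant testing of the Boolean classes, we match [5] up to logarithmic factors and claim no improvement.

Our second result is the dimension reduction behind the algorithm (Theorem 3). It shows that for estimating the distance to a class of $J$-juntas, one may assume $n\le\mathrm{poly}(J|\Omega|/\epsilon)$ at no cost in queries or adaptivity.

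Third, we prove lower bounds (Theorems 5 and 6). They show that the general estimation bound is tight, even for adaptive algorithms, and that the distance to size-$s$ algebraic circuits over $\mathbb F_2$ has query complexity $\tilde\Theta(s/\epsilon^2)$.

**Our techniques.** We assign each variable of $f$ to a random one of $N$ new variables. We correct each input to the resulting function slightly, so that all symbols occur equally often, and then learn from random examples.

Giving a common value to a random block of variables is an idea from [7] and [5], and the use of balanced strings for this purpose appears in [7]. Those works first spend queries to verify that $f$ is close to a junta. Our contribution is to prove that a substitution of this kind is sound for *every* $f$, so that nothing has to be verified.

The difficulty is that many unimportant variables might merge into an important one. To exclude this, we show that the substitution nearly preserves the acceptance probability of the independence test of [10] on any fixed union of blocks. The noisy influence of a block is a degree-one coefficient of this probability, viewed as a function of a random set of blocks. One application of Cauchy–Schwarz therefore controls all blocks at once.

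The vector-valued orthogonal decomposition that we use was applied to junta testing by Blais [2]. The restriction to variables of large low-degree influence follows [8]. Related preservation results are known for random 2-to-1 identifications [4] and for Gaussian projections of polynomials [12]; we do not use them.

## 2. Preliminaries

Throughout, $\Omega$ and $X$ are finite and $d=|\Omega|\ge2$. We write $\operatorname{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$, and $\operatorname{dist}(f,\mathcal C)=\min_{g\in\mathcal C}\operatorname{dist}(f,g)$. In the upper bounds we identify $X$ with the standard basis of $\mathbb R^X$, so that

$$\operatorname{dist}(f,g)=1-\mathbb E\langle f,g\rangle .$$

The Euclidean length of a vector is $|\cdot|$, and $\|v\|_2^2=\mathbb E|v(x)|^2$.

A vector-valued function $v$ on a finite product space has an orthogonal decomposition $v=\sum_S v_S$, indexed by sets of coordinates, with $\mathbb E[v\mid x_A]=\sum_{S\subseteq A}v_S$ (see [16, Section 8.3]). Define

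$$W_v(A)=\big\|\mathbb E[v\mid x_A]\big\|_2^2=\sum_{S\subseteq A}\|v_S\|_2^2=\mathbb E\langle v(x),v(x')\rangle ,\tag{1}$$

where $x'$ agrees with $x$ on $A$ and is drawn afresh elsewhere. This quantity is monotone in $A$. The seminorm

$$\|v\|_{(J)}=\max_{|K|\le J}W_v(K)^{1/2}$$

is at most $\|v\|_2$. If $G$ depends on at most $J$ coordinates and $|G|\le1$ everywhere, then Cauchy–Schwarz gives

$$|\mathbb E\langle v,G\rangle|\le\|v\|_{(J)}.\tag{2}$$

The *maximal correlation* of a pair $(Y,Z)$ is the supremum of $\mathbb E[\phi(Y)\psi(Z)]$ over real functions with mean $0$ and variance $1$.

**Fact 1 (Witsenhausen [19]).** *Let the pairs $(Y_i,Z_i)$ be independent, each with maximal correlation at most $\kappa$. Then $Y=(Y_i)_i$ and $Z=(Z_i)_i$ have maximal correlation at most $\kappa$.*

Applying this to each component and using Cauchy–Schwarz, we get, for vector-valued $\phi$ and $\psi$,

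$$\big|\mathbb E\langle\phi(Y),\psi(Z)\rangle-\langle\mathbb E\phi(Y),\mathbb E\psi(Z)\rangle\big|\le\kappa\,\|\phi(Y)\|_2\|\psi(Z)\|_2 .\tag{3}$$

## 3. The test and an overview of its analysis

### 3.1. Cores.

For $g:\Omega^J\to X$ and $n\ge J\ge1$, let $g[n]$ be the set of functions $x\mapsto g(x_{i_1},\dots,x_{i_J})$ on $\Omega^n$ with distinct indices $i_1,\dots,i_J$. For a nonempty set $\mathcal G$ of such $g$, let $\mathcal G[n]=\bigcup_{g\in\mathcal G}g[n]$.

**Definition 2.** *A set $\mathcal G$ of functions $\Omega^J\to X$ is a $(\tau,J)$-core for $\mathcal C$ if every member of $\mathcal C$ is within distance $\tau$ of $\mathcal G[n]$, and every member of $\mathcal G[n]$ is within distance $\tau$ of $\mathcal C$.*

By the triangle inequality, every $f$ then satisfies

$$|\operatorname{dist}(f,\mathcal C)-\operatorname{dist}(f,\mathcal G[n])|\le\tau.\tag{4}$$

If $\mathcal C(\tau)$ is a $(\tau,J(\tau))$-approximator in the sense of [9], then the set $\mathcal C(\tau)_{J(\tau)}$ of its members on the first $J(\tau)$ variables is a $(\tau,J(\tau))$-core. More generally, every permutation-invariant class whose members are $\tau$-close to $J$-juntas has a core: take all $g$ for which $g(x_1,\dots,x_J)$ is $\tau$-close to the class.

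### 3.2. The balanced substitution.

Given $J$ and $0<\delta<1$, set

$$\gamma=\frac{\delta^2}{144J},\qquad D=\Big\lceil (J+1)\ln\frac1\gamma\Big\rceil,\qquad T=\Big\lceil\frac{D^2}{\gamma^2}\Big\rceil,\qquad r=\Big\lceil\frac{T^2}{\gamma}\Big\rceil .$$

Let $L$ be the least multiple of $d$ that is at least $(36Jrd^4/\gamma^2)^2$, and let $N=rL$. Then $N\le(Jd/\delta)^{O(1)}$.

A string in $\Omega^L$ is *balanced* if each symbol occurs in it exactly $L/d$ times. For each $z\in\Omega^L$, fix a balanced string $\bar z$ nearest to $z$ in Hamming distance. We regard $y\in\Omega^N$ as $r$ *blocks* $y_1,\dots,y_r\in\Omega^L$.

Choose a block $h(i)\in[r]$ and a position $\ell(i)\in[L]$ for each $i\in[n]$, all independently and uniformly. Define $\Phi:\Omega^N\to\Omega^n$ by

$$\Phi(y)_i=\bar y_{h(i)}(\ell(i)).$$

The map $\Phi$ does not depend on $f$, and a query to $f\circ\Phi$ costs one query to $f$.

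**Theorem 3 (dimension reduction).** *For every $n\ge N$ and every $f:\Omega^n\to X$,*

$$\mathbb E_\Phi\ \max_{g:\Omega^J\to X}\ \big|\operatorname{dist}(f\circ\Phi,\,g[N])-\operatorname{dist}(f,\,g[n])\big|\ \le\ \delta .$$

The proof is in Appendix A.

### 3.3. The testing algorithm.

> **Substitute-and-Fit** (input: $\alpha$, $\epsilon$, a core $\mathcal G$ on $J$ variables, and query access to $f$)
>
> 1. Compute $N$ for $\delta=\epsilon/48$. If $n\ge N$, draw $\Phi$ and set $F=f\circ\Phi$ and $n'=N$. Otherwise set $F=f$ and $n'=n$.
> 2. Query $F$ at $m=\big\lceil192\,(\alpha+\epsilon)\,\epsilon^{-2}\ln(6|\mathcal G|N^J)\big\rceil$ independent uniform points.
> 3. Let $\hat e$ be the least fraction of these points on which a member of $\mathcal G[n']$ disagrees with $F$. Output $\hat e$, and accept if and only if $\hat e\le\alpha+\epsilon/2$.

*Figure 1. The algorithm.*

### 3.4. Sketch of the analysis.

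Let $H$ consist of the $T$ variables with the largest low-degree influence on $f$. Split $f$ into $f^*=\mathbb E[f\mid x_H]$ and a remainder. No $J$-junta correlates noticeably with the remainder.

The variables of $H$ are likely to land in different blocks, and balancing rarely changes their values. So the substitution essentially just renames the variables of $f^*$. The main work is to show that the remainder still has no correlation with juntas after the substitution. Once this is known, Steps 2 and 3 are ordinary learning over at most $|\mathcal G|N^J$ hypotheses.

Balancing makes $\Phi(y)$ exactly uniform for each fixed $y$ and $h$. Without it, for very large $n$, almost all queries would have atypical symbol frequencies. The values of $f$ on such inputs say nothing about its distance to $\mathcal C$.

### 3.5. The main theorem.

**Theorem 4.** *Let $0<\epsilon<1$ and $0\le\alpha\le1-\epsilon$. Let $\mathcal C$ be a class of functions $\Omega^n\to X$ with an $(\epsilon/4,J)$-core $\mathcal G$, and put $\Lambda=\ln|\mathcal G|+J\ln(J|\Omega|/\epsilon)$. Substitute-and-Fit makes*

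$$O\Big(\frac{\alpha+\epsilon}{\epsilon^2}\,\Lambda\Big)$$

*non-adaptive queries. For every $f$:*

- *if $\operatorname{dist}(f,\mathcal C)\le\alpha$, it accepts with probability at least $2/3$;*
- *if $\operatorname{dist}(f,\mathcal C)>\alpha+\epsilon$, it rejects with probability at least $2/3$.*

*In particular, $\mathcal C$ is testable with $O(\Lambda/\epsilon)$ non-adaptive queries. When run with $\alpha=1-\epsilon$, the algorithm makes $O(\Lambda/\epsilon^2)$ queries, and $|\hat e-\operatorname{dist}(f,\mathcal C)|\le\epsilon$ with probability at least $2/3$.*

The proof is in Appendix B. The implied constants are absolute.

### 3.6. Applications to Boolean and non-Boolean functions.

Appendix C derives Table 1. We note two further consequences here.

Taking $|\mathcal G|=1$ gives a fully tolerant test for isomorphism to any given $J$-junta, with $O(J\log(Jd/\epsilon)/\epsilon^2)$ queries.

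The theorem also covers classes whose approximating juntas grow quickly with $1/\tau$. An example is the class of Boolean functions of total influence at most $I$, for which Friedgut's theorem [11] gives $J=2^{O(I/\tau)}$. This growth is too fast for the general theorems of [9] and [7].

## 4. Lower bounds

The term $J\log J$ in $\Lambda$ is necessary already for $|\mathcal G|=1$, $d=2$ and constant $\epsilon$. Indeed, Sağlam [18] showed that testing whether $f$ is a parity of size $J$ takes $\Omega(J\log J)$ queries. The next theorem deals with the terms $\ln|\mathcal G|$ and $J\ln d$ and with the dependence on $\epsilon$. All bounds in this section hold for adaptive algorithms.

**Theorem 5.** *There are absolute constants $J_0$ and $C$ such that the following holds with $c=1/100$, for all $J\ge J_0$, $d\ge2$, $\epsilon\le c$ and integers $M\ge1$.*

*(a) Suppose $\ln M\le cd^J$ and $\epsilon\ge d^{-cJ}$, and let $n=d^2J^2$. There is a set $\mathcal G$ of at most $M$ Boolean-valued functions on $\Omega^J$ such that estimating $\operatorname{dist}(f,\mathcal G[n])$ within $\epsilon$ takes $\Omega\big((\ln M+J\ln d)/\epsilon^2\big)$ queries.*

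*(b) Suppose $M\ge(Jd/\epsilon)^C$ and $\ln(M\cdot J!)\le c\,\epsilon d^J$. There is a set $\mathcal G$ of at most $M$ Boolean-valued functions on $\Omega^J$ such that testing $\mathcal G[J]$ takes $\Omega\big(\ln M/(\epsilon\ln(1/\epsilon))\big)$ queries.*

Within its range, part (a) matches Theorem 4 up to a constant factor whenever $M\ge(J/\epsilon)^J$ or $d\ge J/\epsilon$, and up to $O(\log(J/\epsilon))$ otherwise. Part (b) matches the case $\alpha=0$ up to $O(\log(1/\epsilon))$ when $M\ge(Jd/\epsilon)^J$.

The classes in Theorem 5 are random. The estimation bound is also nearly tight for a class from Table 1.

**Theorem 6.** *Let $s$ be large enough, let $\epsilon\le1/100$, and let $n$ be large enough in terms of $s$ and $\epsilon$. Estimating within $\epsilon$ the distance to size-$s$ algebraic circuits over $\mathbb F_2$ takes $\Omega\big(s/(\epsilon^2\log^5s)\big)$ queries.*

Both proofs are in Appendix D. Random functions restricted to nearly balanced inputs, and limited independence for circuit classes, were used for testing lower bounds by Alon et al. [1]. We add noise to obtain the factor $1/\epsilon^2$.

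## 5. Conclusion

Not knowing which variables matter adds only $O(J\log(Jd/\epsilon))$ to the logarithm of the number of hypotheses, even when $f$ is far from every junta.

Step 3 is an exhaustive search, so the running time is exponential in $J$. Theorem 3 allows any algorithm on $N$ variables to take its place, and it would be interesting to know which classes admit polynomial time together with a near-linear number of queries. Our lower bounds concern $\alpha=0$ and $\alpha$ near $1/2$. We have not determined the best adaptive bound in between.

## A. Proof of Theorem 3

We will use the following consequences of the choice of parameters:

$$J\le D\le T\le r,\qquad \frac{D^2}{T}\le\gamma^2,\qquad \frac{T^2}{r}\le\gamma,\qquad \frac{36rd^4}{\sqrt L}\le\frac{\gamma^2}{J},\qquad T\sqrt{\frac dL}\le\gamma,\qquad N\ge T+J .$$

### A.1. Two estimates.

**Lemma 7.** *The empirical distribution of $L$ independent uniform samples from a $k$-element set has expected $\ell_1$ distance at most $\sqrt{k/L}$ from uniform. For uniform $z\in\Omega^L$, the expected fraction of positions where $z$ and $\bar z$ differ is at most $\frac12\sqrt{d/L}$.*

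*Proof.* Each of the $k$ frequencies has standard deviation at most $1/\sqrt{kL}$, which gives the first claim. A string can be balanced by changing only the surplus occurrences of its symbols. These make up a fraction equal to half the $\ell_1$ distance of its empirical distribution from uniform. ∎

**Lemma 8.** *If the law of $(Y,Z)$ is within $\ell_1$ distance $\eta$ of the uniform law on $\Gamma\times\Gamma$, then its maximal correlation is at most $6|\Gamma|\eta$.*

*Proof.* We may assume $\eta\le1/|\Gamma|$. Both marginals are within $\eta$ of uniform. Hence the joint law is within $3\eta$ of the product of the marginals, and each atom of each marginal has mass at least $1/(2|\Gamma|)$. Functions $\phi,\psi$ with mean $0$ and variance $1$ are therefore bounded by $\sqrt{2|\Gamma|}$. It follows that $|\mathbb E[\phi(Y)\psi(Z)]|\le2|\Gamma|\cdot3\eta$. ∎

### A.2. The substitution preserves the independence test.

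For a function $V$ on $\Omega^N$ and $A\subseteq[r]$, let $W^{\rm bl}_V(A)$ be the quantity (1) with $V$ regarded as a function of the $r$ block variables $y_1,\dots,y_r$.

**Lemma 9.** *Fix any $h:[n]\to[r]$, any $A\subseteq[r]$, and any $v:\Omega^n\to\mathbb R^X$ with $|v|\le1$ everywhere. Then*

$$\mathbb E_\ell\Big[\big(W^{\rm bl}_{v\circ\Phi}(A)-W_v(h^{-1}A)\big)^2\Big]\le\gamma^2/J .$$

*Proof.* Let $I=h^{-1}A$ and $w=W_v(I)$. Let $P=(y,y')$, where $y\in\Omega^N$ is uniform, and $y'$ agrees with $y$ on the blocks in $A$ and is drawn afresh on the others. Put

$$Z_P=\langle v(\Phi(y)),v(\Phi(y'))\rangle\in[-1,1].$$

By (1), $W^{\rm bl}_{v\circ\Phi}(A)=\mathbb E_PZ_P$. If $Q=(z,z')$ is an independent copy of $P$, the expectation in the lemma equals

$$\mathbb E_{P,Q}\Big[\operatorname{Cov}_\ell(Z_P,Z_Q)+(\mathbb E_\ell Z_P-w)(\mathbb E_\ell Z_Q-w)\Big].\tag{5}$$

For each block $b$, let $\nu_b$ be the law, for uniform $t\in[L]$, of

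- $(\bar y_b(t),\bar z_b(t))\in\Omega^2$, if $b\in A$;
- $(\bar y_b(t),\bar y'_b(t),\bar z_b(t),\bar z'_b(t))\in\Omega^4$, if $b\notin A$.

Let $\eta=\eta(P,Q)$ be the largest $\ell_1$ distance of any $\nu_b$ from uniform.

Before balancing, the strings that define $\nu_b$ are independent and uniform. By Lemma 7, their joint empirical law has expected distance at most $d^2/\sqrt L$ from uniform. Balancing at most four strings affects an expected fraction at most $2\sqrt{d/L}$ of the positions $t$. It therefore adds at most $4\sqrt{d/L}\le2d^2/\sqrt L$ to the expected distance. Summing over the blocks gives

$$\mathbb E\,\eta\le3rd^2/\sqrt L .$$

Now fix $P$ and $Q$, so that only $\ell$ is random.

*The covariance.* Let $Y_i=\Phi(y)_i$ for $i\in I$, and $Y_i=(\Phi(y)_i,\Phi(y')_i)$ for $i\notin I$. Define $Y'_i$ in the same way from $Q$. The pair $(Y_i,Y'_i)$ is determined by $\ell(i)$ and has law $\nu_{h(i)}$. These pairs are thus independent, and by Lemma 8 each has maximal correlation at most $6d^2\eta$. Since $Z_P$ is a function of $(Y_i)_i$ and $Z_Q$ is a function of $(Y'_i)_i$, inequality (3) gives

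$$|\operatorname{Cov}_\ell(Z_P,Z_Q)|\le6d^2\eta .$$

*The means.* Let $x=\Phi(y)$ and $x'=\Phi(y')$. The pairs $(x_i,x'_i)$ are independent. Each $x_i$ and each $x'_i$ is exactly uniform, because the strings are balanced. For $i\in I$ we have $x_i=x'_i$. For $i\notin I$ the law of the pair is a marginal of $\nu_{h(i)}$, so its maximal correlation is at most $6d\eta$.

Condition on $x_I$ and apply (3) to the other coordinates. Both $v(x)$ and $v(x')$ have conditional mean $\mathbb E[v\mid x_I]$, so

$$\Big|\,\mathbb E_\ell[Z_P\mid x_I]-\big|\mathbb E[v\mid x_I]\big|^2\Big|\le6d\eta .$$

Averaging over the uniform $x_I$ gives $|\mathbb E_\ell Z_P-w|\le6d\eta$. Trivially, $|\mathbb E_\ell Z_Q-w|\le2$.

Therefore (5) is at most

$$(6d^2+12d)\,\mathbb E\eta\le12d^2\,\mathbb E\eta\le36rd^4/\sqrt L\le\gamma^2/J .\qquad∎$$

### A.3. The remainder stays uncorrelated with juntas.

Fix $f$ and define

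$$a_i=\sum_{S\ni i,\ |S|\le D}\|f_S\|_2^2 .$$

Since $\|f\|_2=1$, we have $\sum_ia_i\le D$. Let $H$ be a set of $T$ indices with the largest $a_i$. Then $a_i\le D/T\le\gamma$ for all $i\notin H$.

Let $f^*=\mathbb E[f\mid x_H]$. For $|K|\le J$ we have

$$W_{f-f^*}(K)=\sum_{S\subseteq K,\ S\not\subseteq H}\|f_S\|_2^2\le\sum_{i\in K\setminus H}a_i\le J\gamma ,$$

and so

$$\|f-f^*\|_{(J)}\le\sqrt{J\gamma}.\tag{6}$$

Put $u=(f-f^*)/2$ and $p_S=\|u_S\|_2^2$. Then $|u|\le1$ everywhere, $p_S\le\|f_S\|_2^2$ for all $S$, and $p_S=0$ for $S\subseteq H$.

Let $\rho=J/(J+1)$, so that $\rho^D\le\gamma$ and $\rho^{-J}\le e$. Let $B=h(H)$, and for $b\in[r]$ define

$$\iota_b=\sum_{S:\ b\in h(S)}\rho^{|h(S)|}\,p_S .$$

We first bound the quantities that depend only on $h$.

**Lemma 10.** *We have $\mathbb E_h\,W_u(h^{-1}B)\le\gamma$ and $\mathbb E_h\max_{b\notin B}\iota_b\le4\gamma$.*

*Proof.* Every $S$ with $p_S>0$ contains some $i\notin H$, and $\Pr[h(i)\in B]\le T/r\le\gamma$. Together with (1) and $\sum_Sp_S\le1$, this gives the first bound.

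For $b\notin B$, every $i$ with $h(i)=b$ lies outside $H$. Splitting the sum for $\iota_b$ according to whether $|S|>D$ gives $\iota_b\le E+E_b$, where

$$E=\sum_{|S|>D}\rho^{|h(S)|}p_S,\qquad E_b=\sum_{i\notin H,\ h(i)=b}a_i .$$

Any $D$ fixed indices go to distinct blocks, except with probability at most $D^2/r$. Hence $\mathbb E_h[E]\le\rho^D+D^2/r\le2\gamma$. Moreover,

$$\mathbb E_h\sum_bE_b^2\le\sum_{i\notin H}a_i^2+\frac1r\Big(\sum_ia_i\Big)^2\le\frac{D^2}{T}+\frac{D^2}{r}\le2\gamma^2 .$$

Thus $\mathbb E_h\max_bE_b\le\sqrt2\,\gamma$, and the second bound follows. ∎

**Lemma 11.** *The function $U=u\circ\Phi$ satisfies $\mathbb E_\Phi\|U\|_{(J)}\le4\sqrt{J\gamma}$.*

*Proof.* Let $U=\sum_{R\subseteq[r]}U_R$ be the orthogonal decomposition with respect to the block variables, and put

$$I_b=\sum_{R\ni b}\rho^{|R|}\|U_R\|_2^2 .$$

Let $A\subseteq[r]$ contain each block independently with probability $\rho$, and define

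$$\xi_b(A)=\frac{\mathbf 1[b\in A]-\rho}{1-\rho}.$$

Then $\mathbb E_A\xi_b^2=\rho/(1-\rho)=J$. Also, $\mathbb E_A\big[\xi_b\,\mathbf 1[R\subseteq A]\big]$ equals $\rho^{|R|}$ if $b\in R$, and $0$ otherwise. By (1),

$$I_b=\mathbb E_A\big[\xi_b\,W_U^{\rm bl}(A)\big],\qquad \iota_b=\mathbb E_A\big[\xi_b\,W_u(h^{-1}A)\big].$$

Write $\Delta(A)=W^{\rm bl}_U(A)-W_u(h^{-1}A)$. By Cauchy–Schwarz,

$$\max_b|I_b-\iota_b|\le\sqrt J\,\big(\mathbb E_A\Delta(A)^2\big)^{1/2}.$$

By Lemma 9 and Jensen's inequality, the right side has expectation at most $\gamma$. With Lemma 10 we obtain

$$\mathbb E_\Phi\max_{b\notin B}I_b\le5\gamma .$$

The set $B$ depends on $h$ but not on $\ell$, so Lemma 9 also applies with $A=B$. With Lemma 10 this gives $\mathbb E_\Phi W_U^{\rm bl}(B)\le2\gamma$.

Now let $K$ be any set of at most $J$ blocks. Each $R\subseteq K$ either lies in $B$, or contains some $b\in K\setminus B$ and has $\rho^{|R|}\ge1/e$. Hence

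$$W^{\rm bl}_U(K)\le W_U^{\rm bl}(B)+eJ\max_{b\notin B}I_b .$$

Any $J$ coordinates of $\Omega^N$ lie in at most $J$ blocks. By monotonicity of $W$, the right side therefore bounds $\|U\|_{(J)}^2$. Its expectation is at most $2\gamma+5eJ\gamma\le16J\gamma$, and Jensen's inequality finishes the proof. ∎

### A.4. Completing the proof.

Define $\tilde f$ on $\Omega^N$ by substituting the unbalanced value $y_{h(i)}(\ell(i))$ for $x_i$ in $f^*$, for each $i\in H$.

The values $\tilde f(y)$ and $f^*(\Phi(y))$ can differ only if balancing changes one of these $T$ positions. By Lemma 7, this has probability at most $\frac T2\sqrt{d/L}\le\gamma$ over $\Phi$ and $y$. Both values have length at most $1$, so

$$\mathbb E_\Phi\|f^*\circ\Phi-\tilde f\|_2\le2\sqrt\gamma .$$

Let $F=f\circ\Phi$. Since $F-\tilde f=2U+(f^*\circ\Phi-\tilde f)$, Lemma 11 gives

$$\mathbb E_\Phi\|F-\tilde f\|_{(J)}\le10\sqrt{J\gamma}.\tag{7}$$

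Suppose that $h$ is injective on $H$; this fails with probability at most $T^2/r\le\gamma$. Then $f^*$ and $\tilde f$ are the same function of $T$ variables, up to renaming. Each of them has at least $J$ further variables, which it ignores.

The correlation of either function with a placement of $g$ depends only on which arguments of $g$ are assigned to which of the $T$ variables. Every such partial assignment can be completed with ignored variables on either side. So for every $g$,

$$\max_{G\in g[n]}\mathbb E\langle f^*,G\rangle=\max_{G\in g[N]}\mathbb E\langle\tilde f,G\rangle .$$

By (2), for all $g$ simultaneously,

$$\big|\operatorname{dist}(F,g[N])-\operatorname{dist}(f,g[n])\big|\le\|F-\tilde f\|_{(J)}+\|f-f^*\|_{(J)} .$$

If $h$ is not injective on $H$, the left side is at most $1$. By (6) and (7), the expectation in Theorem 3 is at most $11\sqrt{J\gamma}+\gamma\le12\sqrt{J\gamma}=\delta$. ∎

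## B. Proof of Theorem 4

All queries are chosen before any answer is seen. Since $\ln N=O(\ln(Jd/\epsilon))$, their number is as stated.

By Theorem 3, Markov's inequality and (4), with probability at least $5/6$ we have

$$\big|\operatorname{dist}(F,\mathcal G[n'])-\operatorname{dist}(f,\mathcal C)\big|\le\frac\epsilon8+\frac\epsilon4=\frac{3\epsilon}8 .\tag{8}$$

When $n<N$, this follows from (4) alone. Fix an $F$ that satisfies (8). For each $G\in\mathcal G[n']$, the number of sample points on which $G$ and $F$ disagree is binomial with parameters $m$ and $\operatorname{dist}(F,G)$.

For $\mu\le\alpha+\epsilon$, Bernstein's inequality bounds the probability that $\mathrm{Bin}(m,\mu)/m$ deviates from $\mu$ by at least $\epsilon/8$ in a given direction by

$$\exp\Big(-\frac{m(\epsilon/8)^2}{3(\alpha+\epsilon)}\Big)\le\frac1{6|\mathcal G|N^J}.\tag{9}$$

**Completeness.** If $\operatorname{dist}(f,\mathcal C)\le\alpha$, then some $G$ has $\operatorname{dist}(F,G)\le\alpha+3\epsilon/8$. By (9), its sample error exceeds $\alpha+\epsilon/2$ with probability at most $1/6$.

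**Soundness.** If $\operatorname{dist}(f,\mathcal C)>\alpha+\epsilon$, then the number of disagreements of every $G$ stochastically dominates $\mathrm{Bin}(m,\alpha+5\epsilon/8)$. There are at most $|\mathcal G|N^J$ functions $G$. By (9) and a union bound, $\hat e\le\alpha+\epsilon/2$ with probability at most $1/6$.

**Estimation.** If $\alpha+\epsilon=1$, Hoeffding's inequality shows that all sample errors are within $\epsilon/8$ of the true errors, except with probability $2|\mathcal G|N^Je^{-m\epsilon^2/32}\le1/6$. In that case (8) gives $|\hat e-\operatorname{dist}(f,\mathcal C)|\le\epsilon/2$.

In each case the total failure probability is at most $1/3$. ∎

## C. Applications to classes of functions

We use the definitions of size and the approximators of [9, Appendix D], now with $\tau=\epsilon/4$. Let $s\ge2$ and $w=\lceil\log_2(s/\tau)\rceil$. If a value of $J$ below exceeds $n$, replace it by $n$.

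**Decision trees and branching programs.** These read at most $s$ variables, and each node is described by $O(\log s)$ bits. So $J=s$ and $\ln|\mathcal G|=O(s\log s)$.

**DNF and Boolean formulas.** A term or gate with more than $w$ distinct literals as inputs is within $\tau/s$ of a constant. Replacing all such terms or gates by constants leaves at most $J=sw$ literals, together with a tree on $O(s)$ nodes. So $\ln|\mathcal G|=O(J\log J)$. The same argument covers monotone DNF.

**Boolean circuits.** The same replacement applies, and the wires between gates take $O(s^2)$ further bits to describe. So $J=sw$ and $\ln|\mathcal G|=O(s^2+J\log J)$.

**Sparse polynomials.** Over $\mathbb F_d$, a monomial in more than $d\ln(s/\tau)$ distinct variables is nonzero with probability at most $\tau/s$. Deleting such monomials leaves $J=O(sd\log(s/\epsilon))$ occurrences of variables. Listing these with their exponents and the coefficients gives $\ln|\mathcal G|=O(J\log(Jd))$.

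**Algebraic circuits and computation trees.** These read at most $J=3s$ variables, and each node is described by $O(\log(sd))$ bits. So $\ln|\mathcal G|=O(s\log(sd))$.

Substituting these values into $\Lambda$ gives Table 1.

## D. Lower bound proofs

In each proof we construct distributions $D_{\rm YES}$ and $D_{\rm NO}$ on functions that a correct algorithm distinguishes with advantage at least $0.3$. We then show that the transcripts of any deterministic $q$-query algorithm under the two distributions have statistical distance at most $0.02$. We may assume that the algorithm makes exactly $q$ distinct queries. It is then a binary tree with $2^q$ leaves.

### D.1. Noisy functions.

In Theorems 5(a) and 6 we write Boolean values as $\pm1$, so that $\operatorname{dist}(f,G)=(1-\mathbb E[fG])/2$. Let $\sigma=20\epsilon$.

A *noisy copy* of $\phi:\Omega^n\to\{-1,0,1\}$ is a random function $f$ with independent $\pm1$ values and $\mathbb Ef(x)=\sigma\phi(x)$. By Hoeffding's inequality, except with probability

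$$2|\mathcal C|\exp(-\epsilon^2d^n/2),\tag{10}$$

we have $|\mathbb E_x[fG]-\sigma\mathbb E_x[\phi G]|\le\epsilon$ for all $G\in\mathcal C$. When this holds,

$$\begin{aligned}\max_{G\in\mathcal C}\mathbb E[\phi G]\ge1-\epsilon\ &\Longrightarrow\ \operatorname{dist}(f,\mathcal C)\le\tfrac12-9\epsilon,\\ \max_{G\in\mathcal C}\mathbb E[\phi G]\le\tfrac12+\epsilon\ &\Longrightarrow\ \operatorname{dist}(f,\mathcal C)\ge\tfrac12-6\epsilon.\end{aligned}\tag{11}$$

An estimate within $\epsilon$ separates these two cases.

Consider a transcript $\omega=(x^1,b_1,\dots,x^q,b_q)$ of queries and answers. If it is a leaf of the tree, it is reached with probability $2^{-q}\lambda_\omega(\phi)$, where

$$\lambda_\omega(\phi)=\prod_{j=1}^q\big(1+\sigma b_j\phi(x^j)\big).$$

Summing over $b_q$, then over $b_{q-1}$, and so on, gives

$$\sum_{\text{leaves }\omega}2^{-q}\lambda_\omega(\phi)^2\le(1+\sigma^2)^q\le e^{q\sigma^2}.\tag{12}$$

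### D.2. Proof of Theorem 5(a).

Call $x\in\Omega^n$ *spread* if no symbol occurs in it more than $n/\sqrt d$ times. By Hoeffding's inequality, the fraction of points that are not spread is at most $de^{-n/(6d)}\le d^{-J}\le\epsilon$.

Let $S$ be a uniform $J$-tuple of distinct indices. For spread $x$ and any $v\in\Omega^J$,

$$\Pr_S[x_S=v]\le\Big(\frac{n/\sqrt d}{n-J}\Big)^J\le2d^{-J/2}.\tag{13}$$

For $g:\Omega^J\to\{\pm1\}$, let $\phi_{g,S}(x)=g(x_S)$ if $x$ is spread, and $\phi_{g,S}(x)=0$ otherwise. We choose $\mathcal G=\{g_1,\dots,g_M\}$ below, and let $\mathcal C=\mathcal G[n]$. Both distributions output a noisy copy of $\phi_{g,S}$ with $S$ uniform. In $D_{\rm YES}$ we take $g=g_j$ for a uniform $j\in[M]$. In $D_{\rm NO}$ we take a uniformly random $g$.

**Distances.** For large $J_0$ we have $|\mathcal C|\le Mn^J\le\exp(2cd^J)$, and (10) is at most $0.005$. The first premise of (11) always holds under $D_{\rm YES}$.

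Under $D_{\rm NO}$, fix $S$ and $G$. The correlation $\mathbb E_x[g(x_S)G(x)]$ is an average of $d^J$ independent centered variables in $[-1,1]$. It exceeds $1/2$ with probability at most $\exp(-d^J/8)$. By a union bound over $G$, the second premise of (11) holds with probability at least $0.995$.

**Choice of $\mathcal G$.** Put

$$Y=\ln(Md^{J/2}),\qquad q=\Big\lfloor\frac{Y}{10\sigma^2}\Big\rfloor,\qquad B=100e^{Y/10},\qquad\lambda^*_\omega=\min(\lambda_\omega,B).$$

For each transcript $\omega$ whose $q$ queries are spread, let

$$\mu_\omega=\mathbb E_{g,S}\,\lambda^*_\omega(\phi_{g,S}),\qquad\hat\mu_\omega=\frac1M\sum_{j=1}^M\mathbb E_S\,\lambda^*_\omega(\phi_{g_j,S}),$$

where $g$ is uniform. Draw $g_1,\dots,g_M$ independently and uniformly, so that $\mathbb E\hat\mu_\omega=\mu_\omega$.

Changing one value $g_j(v)$ changes $\hat\mu_\omega$ by at most $Bw_v/M$, where $w_v=\sum_{i\le q}\Pr_S[x^i_S=v]$. We have $\sum_vw_v=q$, and $w_v\le2qd^{-J/2}$ by (13). The squares of these changes, over all $j$ and $v$, thus sum to at most $2B^2q^2e^{-Y}$. McDiarmid's inequality gives

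$$\Pr[\hat\mu_\omega<\mu_\omega-0.01]\le\exp\big(-10^{-4}e^Y/(B^2q^2)\big).$$

There are at most $(2d^n)^q$ transcripts. A union bound therefore succeeds if

$$B^2q^3\ln(2d^n)<10^{-4}e^Y .$$

Since $1/\epsilon\le d^{cJ}\le e^{Y/50}$, we have $q\le Ye^{Y/25}$. Also $\ln(2d^n)\le d^3J^2\le9Y^2e^{6Y/J}$. The left side is thus $O\big(Y^5e^{(0.32+6/J)Y}\big)$. As $Y\ge J/3$, the inequality holds for large $J_0$. Fix $g_1,\dots,g_M$ such that $\hat\mu_\omega\ge\mu_\omega-0.01$ for all these transcripts.

**Indistinguishability.** Under both distributions, the values at points that are not spread are independent fair coins, which an algorithm can simulate by itself. So we may assume that all queries are spread.

Under both distributions, each leaf $\omega$ then has probability at least $2^{-q}(\mu_\omega-0.01)$. Since $\lambda^*_\omega\ge\lambda_\omega-\lambda_\omega^2/B$, inequality (12) gives $\sum_\omega2^{-q}\mu_\omega\ge0.99$. The two distributions on leaves therefore share mass at least $0.98$. Finally, $q=\Omega((\ln M+J\ln d)/\epsilon^2)$. ∎

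### D.3. Proof of Theorem 5(b).

Let $p=2\epsilon$. A draw from $D_{\rm NO}$ is a function $\Omega^J\to\{0,1\}$ whose values are independently $1$ with probability $p$. Let $\mathcal G$ consist of $M$ independent draws $g_1,\dots,g_M$ from $D_{\rm NO}$, and let $D_{\rm YES}$ output $g_j$ for a uniform $j$.

A fresh draw from $D_{\rm NO}$ disagrees with any fixed function at each point with probability at least $p$. By the Chernoff bound, it is $\epsilon$-close to $\mathcal G[J]$ with probability at most $M\cdot J!\cdot\exp(-\epsilon d^J/4)\le0.01$.

Let $q=\lfloor\ln M/(204\,p\ln(1/p))\rfloor$. Call a transcript with $q$ distinct queries *typical* if at most $100pq$ of its answers are $1$. A draw from $D_{\rm NO}$ is consistent with a given typical transcript with probability

$$\pi\ge p^{100pq}(1-p)^q\ge e^{-102\,pq\ln(1/p)}\ge M^{-1/2}.$$

By the Chernoff bound, at least $0.99\pi M$ of the $g_j$ are consistent with it, except with probability $\exp(-10^{-4}\sqrt M/2)$.

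The logarithm of the number of transcripts is at most $q\ln(2d^J)\le M^{1/C}\ln M$. For large $C$ we can therefore fix $\mathcal G$ so that this holds for all typical transcripts.

By Markov's inequality, any tree reaches a typical leaf with probability at least $0.99$ under $D_{\rm NO}$. The two distributions on leaves thus share mass at least $0.99^2>0.98$. ∎

### D.4. Proof of Theorem 6.

Let $\mathcal C$ be the class of functions on $\mathbb F_2^n$ computed by circuits with at most $s$ binary gates, with constants allowed. On $k\le s$ variables there are $s^{O(s)}$ such functions. By Hoeffding's inequality we can choose $K=2^k=\Theta(s\log s)$ so that, with probability at least $0.995$, a uniformly random $g:\mathbb F_2^k\to\{\pm1\}$ has correlation at most $1/2$ with all of them. Averaging over the settings of the other variables shows that $g(x_1,\dots,x_k)$ then has correlation at most $1/2$ with every member of $\mathcal C$.

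Both distributions output a noisy copy of $g(x_1,\dots,x_k)$. In $D_{\rm NO}$ the function $g$ is uniformly random. In $D_{\rm YES}$ the value $g(v)$ is the first bit of $P(v)$, written as a sign, where $P$ is a random polynomial of degree less than $t$ over $\mathbb F_{2^k}$. These values are uniform and $t$-wise independent. Horner's rule evaluates $P$ with $O(tk^2)$ gates, so we can take $t=\Theta(s/\log^2s)$ and keep the size at most $s$.

Since $|\mathcal C|\le(n+s)^{O(s)}$, the probability (10) is at most $0.005$ for large $n$. So (11) separates the two distributions.

Let $q=\lfloor t^2/(7200K\sigma^2)\rfloor$. For a leaf $\omega$, group the factors of $\lambda_\omega$ by the first $k$ bits of the query. This gives

$$\lambda_\omega(g)=\bar\lambda_\omega\prod_{v\in\mathbb F_2^k}\big(1+\theta_vg(v)\big),$$

where $\bar\lambda_\omega$ is the mean of $\lambda_\omega(g)$ over uniform $g$, and the numbers $\theta_v\in(-1,1)$ depend on $\omega$. Under $D_{\rm NO}$, conditioned on $\omega$, the values $g(v)$ are independent with means $\theta_v$.

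Under $D_{\rm NO}$, the mutual information between $g$ and $\omega$ is $\mathbb E\ln\lambda_\omega(g)-\mathbb E\ln\bar\lambda_\omega$. The first term is at most $q\sigma^2$, by Jensen's inequality and (12). The subtracted term is a relative entropy, so it is nonnegative. Pinsker's inequality, applied to each $g(v)$, now gives

$$\mathbb E\sum_v\theta_v^2\le2q\sigma^2 .$$

By Markov's inequality and Cauchy–Schwarz, with probability at least $0.99$ under $D_{\rm NO}$ the leaf satisfies

$$\sum_v|\theta_v|\le\sqrt{200Kq\sigma^2}\le t/6 .$$

For such a leaf, the ratio of its probabilities under $D_{\rm YES}$ and $D_{\rm NO}$ is $\mathbb E_{\rm YES}\prod_v(1+\theta_vg(v))$. When the product is expanded, the terms of degrees $1$ through $t$ have mean zero. The ratio is therefore at least

$$1-\sum_{j>t}\frac{(t/6)^j}{j!}\ge1-\sum_{j>t}(e/6)^j\ge1-2^{-t}.$$

The statistical distance is at most $0.01+2^{-t}\le0.02$, and $q=\Omega\big(s/(\epsilon^2\log^5s)\big)$. ∎
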